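# Marginals without Decomposability: An Exponential Separation for Probabilistic Circuits over Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic circuit computes marginals if one feedforward pass returns the probability of any partial state. Smoothness and decomposability are necessary when this must hold for all parameter values. We show that for fixed parameters they can be exponentially costly. We construct distributions over $n$ binary variables whose marginals are computed exactly by polynomial-size circuits with non-negative weights. Decomposable circuits with non-negative weights and univariate inputs need size $2^{\Omega(n/\log^* n)}$ to come within any fixed total variation distance below one of these distributions. The separation concerns ordinary evidence: it disappears if the circuit must also return zero on empty events.

**Contents.** 1. Introduction · 2. Marginal Inference: Circuits, Queries, and Distributions · 3. Tractable Circuits for Determinantal Point Processes · 4. Expressive Efficiency · 5. The Reach of Circuits That Compute Marginals · 6. Validity and Beyond

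## 1. Introduction

Most uses of a probabilistic model, from handling missing values to computing a conditional probability, require summing out variables. *Probabilistic circuits* (PCs) make this operation simple. They build a distribution from products and non-negatively weighted sums. Under suitable conditions, a variable can be summed out at the inputs, after which the circuit is evaluated as usual.

The standard conditions are *smoothness* and *decomposability*. Choi, Vergari, and Van den Broeck (2020, Theorem 19), extending Martens and Medabalimi (2014), prove that a circuit structure must have both if it computes marginals *for every parameterization*. They go on to study smooth and decomposable PCs as the family of tractable circuits for marginals.

A given model, however, only has to be correct for its own parameters. Small circuits that compute marginals without either property have been known since Poon and Domingos (2011), but they have equally small decomposable equivalents. The known exponential gains over decomposable PCs leave the framework, typically by admitting negative or complex weights. One could therefore hope for a stronger necessity theorem, stating that any PC that computes marginals can be made decomposable at polynomial cost.

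We show that this is false, even approximately. Our results concern binary variables and evidence given as a partial state.

First, we show that sparse, weakly correlated *determinantal point processes* (DPPs) with uniform univariate marginals have polynomial-size PCs that compute their marginals exactly. These circuits use no subtraction or division.

Second, we prove that some of these DPPs require decomposable PCs of size $2^{\Omega(n/\log^* n)}$ for any fixed total variation error below one. The same holds for sums of squares of structured decomposable circuits with complex weights. Since size $O(2^n)$ always suffices, the exponent is optimal up to the factor $\log^* n$.

Third, we show that recognizing PCs that compute marginals is coNP-hard, and that exact inference under virtual evidence can be #P-hard for them.

Lastly, we identify two cases in which the stronger necessity theorem does hold: when no two states of the support are adjacent, and when the circuit must also handle empty events.

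Section 2 fixes the notation. Section 3 constructs the circuits and Section 4 proves the lower bounds. Section 5 contains the remaining results, and Section 6 discusses earlier work.

## 2. Marginal Inference: Circuits, Queries, and Distributions

We first define what it means for a circuit to compute marginals, and then introduce our distributions. Logarithms are in base two, and $\log^* n$ is the number of times one must apply $\log$ to $n$ to reach a value of at most one.

### 2.1 Circuits That Compute Marginals

Let $X_1,\dots,X_n$ be random variables (RVs) with values in $\{-1,+1\}$. A *partial state* is a vector $\boldsymbol e\in\{-1,0,+1\}^n$, where $e_i=0$ means that $X_i$ is summed out. We write $k(\boldsymbol e)$ for the number of zeros and $p(\boldsymbol e)$ for the sum of $p$ over all completions of $\boldsymbol e$.

Each RV has two *indicators* $\lambda_i^+,\lambda_i^-$. A partial state sets them to $(1,0)$ if $e_i=+1$, to $(0,1)$ if $e_i=-1$, and to $(1,1)$ if $e_i=0$. We denote the resulting vector by $\boldsymbol\lambda(\boldsymbol e)$. When signs do not matter, we list the indicators as $\lambda_\alpha$ for $\alpha=1,\dots,2n$.

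**Definition 1 (Probabilistic circuits)** *A PC is a rooted DAG of input units, product units, and sum units with non-negative real weights. Unless stated otherwise, each input unit is an indicator or the constant $1$, so that the PC computes a polynomial in $\boldsymbol\lambda$. Its size is its number of edges. The scope of a unit is the set of RVs occurring below it. A PC is **smooth** if the inputs of each sum have equal scopes, and **decomposable** if the inputs of each product have disjoint scopes.*

**Definition 2 (Computing marginals)** *A PC $\mathcal C$ encodes the possibly unnormalized distribution $p(\boldsymbol x)=\mathcal C(\boldsymbol\lambda(\boldsymbol x))$. It **computes marginals** if $\mathcal C(\boldsymbol\lambda(\boldsymbol e))=p(\boldsymbol e)$ for every partial state $\boldsymbol e$.*

This is Definition 14 of Choi et al. (2020) for binary RVs and non-empty intervals. Poon and Domingos (2011) call the property *validity*.

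Constant inputs are only a convenience. Splitting each unit into its constant term and the rest gives $\mathcal C=c_0+\mathcal C'$, where $\mathcal C'$ has no constant inputs and size $O(|\mathcal C|)$. With one more RV and $V=(\lambda_{n+1}^++\lambda_{n+1}^-)/2$, the constant-free PC $c_0V+\mathcal C'V$ computes the marginals of $p$ extended by an independent fair coin.

**Example 1 (The uniform distribution)** *Let $\Gamma=\prod_{\alpha}(1+\lambda_\alpha)$. An observed RV contributes a factor $2$ and an unobserved one a factor $4$. Hence*
$$4^{-n}\,\Gamma(\boldsymbol\lambda(\boldsymbol e))=2^{k(\boldsymbol e)-n}.\tag{1}$$
*Thus $4^{-n}\Gamma$ computes the marginals of the uniform distribution, although it is neither smooth nor decomposable.*

### 2.2 Determinantal Point Processes

For a vector $\boldsymbol z$, let $D_{\boldsymbol z}$ be the diagonal matrix with entries $z_i$.

**Definition 3 (The distribution $p_W$)** *For a real symmetric matrix $W$ with spectral norm $\|W\|<1$, let $p_W(\boldsymbol x)=2^{-n}\det(I+D_{\boldsymbol x}W)$.*

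The function $\det(I+D_{\boldsymbol z}W)$ is affine in each $z_i$ and equals $1$ at the origin. It never vanishes on $[-1,1]^n$, so it is positive there. Therefore $p_W$ is a strictly positive distribution, and
$$p_W(\boldsymbol e)=2^{k(\boldsymbol e)-n}\det(I+D_{\boldsymbol e}W).\tag{2}$$
It is the DPP with marginal kernel $(I+W)/2$ (Kulesza and Taskar, 2012).

We will take $W$ to be supported on the edges of a graph. Let $\beta_t$ be the largest number of vertices in a ball of radius $t$ in that graph.

**Definition 4 (Growth)** *A graph has **growth** $B\ge1$ if $\beta_t\le 7tB^t$ for all integers $t\ge1$.*

In particular, every graph of maximum degree $d\ge1$ has growth $d$.

## 3. Tractable Circuits for Determinantal Point Processes

This section proves the following upper bound.

**Theorem 5** *There is an absolute constant $0<c<1$ with the following property. Let $G$ be a graph on $n\ge2$ vertices with maximum degree at most $d\ge1$ and growth $B$. Let $W$ be symmetric and supported on the edges of $G$, with*
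$$|W_{ij}|\le\eta:=\frac{c}{d^2B^{2\log^* n}}.$$
*Then a PC of size $n^{O(1)}$ encodes $p_W$ and computes its marginals. The exponent is an absolute constant.*

Define $g(\boldsymbol\lambda)=\det(I+D_{\boldsymbol\lambda^+-\boldsymbol\lambda^-}W)$. By Equations 1 and 2, it suffices to build a PC that agrees with $\Gamma g$ on $\{0,1\}^{2n}$ and to scale it by $4^{-n}$.

We will use the factor $\Gamma$ to absorb the negative terms of $g$. Section 3.1 introduces two tools. Sections 3.2 and 3.3 show that a small PC computes the power series $g/\prod_\alpha(1-\lambda_\alpha/8)$ up to degree $4n$. Section 3.4 removes the truncation error.

### 3.1 The Ingredients: Subtraction and Division

On Boolean inputs, one factor $\Gamma$ pays for one subtraction.

**Proposition 6** *Let $f$ be computed by a PC of size $s$, and let $\delta\ge f(2\cdot\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Then a PC of size $O(s+n^2)$ agrees with $\Gamma\cdot(\delta-f)$ on $\{0,1\}^{2n}$.*

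**Proof** Make all products binary. For a unit $v$ with polynomial $f_v$, let $m_v=f_v(2\cdot\mathbf 1)$. We construct a unit $\bar v$ that agrees with $\Gamma\cdot(m_v-f_v)$ on Boolean inputs.

- For a constant, take $\bar v=0$.
- For an indicator $\lambda_\alpha$, take $\bar v=2\prod_{\alpha'\ne\alpha}(1+\lambda_{\alpha'})$. This is correct because $(1+\lambda)(2-\lambda)=2$ on $\{0,1\}$.
- For a sum $v=\sum_u\theta_uu$, take $\bar v=\sum_u\theta_u\bar u$.
- For a product $v=uw$, take $\bar v=m_w\bar u+f_u\bar w$.

At the root, add $(\delta-f(2\cdot\mathbf 1))\,\Gamma$. ■

The second tool concerns formal power series. Fix $T=4n$, and write $F\equiv F'$ if two series agree in all terms of degree at most $T$. Call a polynomial *easy* if a PC of size $n^{O(1)}$ computes it.

We use two standard facts. First, if $f$ is easy and has no constant term, then any power series in $f$ with non-negative coefficients agrees up to degree $T$ with an easy polynomial: truncate it at $f^T$. Second, the homogeneous parts of degree $O(n)$ of an easy polynomial are easy: split each unit by degree (Shpilka and Yehudayoff, 2010).

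**Definition 7 (Domination)** *For series $F,F'$ with constant term $1$, write $F\succeq F'$ if $F\equiv HF'$ for an easy polynomial $H$, called a certificate.*

Multiplying or chaining such relations multiplies their certificates, so the circuit sizes add. Every basic relation below has a certificate whose size is bounded by one fixed polynomial in $n$, and we combine polynomially many of them.

**Proposition 8** *Suppose $F$ has constant term $1$ and $F=H_0+\sum_{j=1}^mH_j(1-f_j)$, where $m=O(n)$, all $H_j$ and $f_j$ are easy, and no $f_j$ has a constant term. Then $F\succeq\prod_j(1-f_j)$.*

**Proof** The quotient is $H_0\prod_j(1-f_j)^{-1}+\sum_{j\ge1}H_j\prod_{l\ne j}(1-f_l)^{-1}$. Truncate each geometric series. ■

In particular, let $f$ be easy without constant term. Since $(1-af)(1-bf)=(1-a'f)+(a'-a-b)f+abf^2$, we have
$$(1-af)(1-bf)\succeq1-a'f\qquad\text{whenever }a,b\ge0\text{ and }a'\ge a+b.\tag{3}$$

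### 3.2 From Determinants to Walks

Let $A$ be the adjacency matrix of $G$, and let $N=D_{\boldsymbol\lambda^++\boldsymbol\lambda^-}A/(2d)$. For $1\le t,L\le T$, define
$$P_{t,i}=\sum_j(N^t)_{ij},\qquad Q_t(a)=\prod_{i=1}^n(1-aP_{t,i}),\qquad R_L(\kappa)=\prod_{\ell=1}^LQ_\ell(\kappa^\ell).$$
Thus $P_{t,i}$ is a weighted sum over the walks of length $t$ from $i$. Both $P_{t,i}$ and the entries of $N^t$ are easy, by iterated matrix multiplication.

**Proposition 9** *With $\kappa_0=2d\eta$, we have $g\succeq R_T(\kappa_0)$.*

**Proof** Put $M=-D_{\boldsymbol\lambda^+-\boldsymbol\lambda^-}W$ and $N_0=\kappa_0N$. The entries of $N_0\pm M$ are linear forms with non-negative coefficients. The recurrence
$$N_0^{\ell+1}\pm M^{\ell+1}=\tfrac12(N_0+M)(N_0^\ell\pm M^\ell)+\tfrac12(N_0-M)(N_0^\ell\mp M^\ell)$$
shows that the entries of $N_0^\ell\pm M^\ell$ are easy for $\ell\le T$. Hence so is
$$\Delta_\ell:=\kappa_0^\ell\sum_iP_{\ell,i}-\tfrac1\ell\operatorname{tr}M^\ell=\sum_{i\ne j}(N_0^\ell)_{ij}+\big(1-\tfrac1\ell\big)\operatorname{tr}N_0^\ell+\tfrac1\ell\operatorname{tr}(N_0^\ell-M^\ell).$$
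The formal identity $\det(I-M)=\exp(-\sum_{\ell\ge1}\operatorname{tr}M^\ell/\ell)$ now gives
$$g\equiv\exp\Big(\sum_{\ell\le T}\Delta_\ell\Big)\prod_{\ell\le T}\prod_i\exp(-\kappa_0^\ell P_{\ell,i}).$$
The first factor agrees with an easy polynomial up to degree $T$. To each of the others, apply $e^{-f}=(1-f)\exp(\sum_{m\ge2}f^m/m)\succeq1-f$. ■

### 3.3 From Long Walks to Single Indicators

Let $\Pi(a)=\prod_\alpha(1-a\lambda_\alpha)$. Our goal is $g\succeq\Pi(1/8)$, which we reach by three rules.

**Proposition 10** *For $a,b\ge0$ and lengths between $1$ and $T$:*

*I) (merge) $Q_t(a)\,Q_t(b)\succeq Q_t(a')$ whenever $a'\ge a+b$;*

*II) (split) $Q_{t+\ell}(ab)\succeq Q_t(a)\,Q_\ell(\beta_tb)$;*

*III) (finish) $Q_1(a)\succeq\Pi(a)$.*

**Proof** Rule I is Equation 3 at each vertex. For rule II, observe that
$$1-abP_{t+\ell,i}=(1-aP_{t,i})+\sum_{j:\ \mathrm{dist}(i,j)\le t}a(N^t)_{ij}\,(1-bP_{\ell,j}).$$
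Apply Proposition 8 and multiply over $i$. Each factor $1-bP_{\ell,j}$ occurs at most $\beta_t$ times, and Equation 3 merges its copies. Rule III follows from Proposition 8 and
$$1-aP_{1,i}=\tfrac12(1-a\lambda_i^+)+\tfrac12(1-a\lambda_i^-)+\tfrac a2\Big(1-\tfrac{\deg i}{d}\Big)(\lambda_i^++\lambda_i^-).\qquad\blacksquare$$

Rule I with $b=0$ lets us increase any coefficient.

Splitting all walks directly into single steps would leave about $T^2$ factors to merge, and would require $\eta$ to be polynomially small. Instead, we split into pieces of length about $t$. The cost of merging is then spread over $t$ steps.

**Proposition 11** *If $1\le t\le L/2$ and $L\le T$, then $R_L(\kappa)\succeq R_{2t}\big((L^2\beta_t)^{1/t}\kappa\big)$.*

**Proof** Let $\tilde\kappa=\beta_t^{1/t}\kappa$. For $\ell>t$, rule II with $a=\beta_t\kappa^t$ and $b=\kappa^{\ell-t}/\beta_t$ gives
$$Q_\ell(\kappa^\ell)\succeq Q_t(\tilde\kappa^t)\,Q_{\ell-t}(\kappa^{\ell-t}).\tag{4}$$
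Apply this to each factor of length at least $2t$ until its remaining length lies in $[t,2t)$. We obtain at most $L^2$ factors $Q_m(a)$, with $m<2t$ and $a\le\tilde\kappa^m$. Each length $m<t$ occurs only once. For $m\ge t$, the coefficients add up to at most $L^2\tilde\kappa^m\le(L^{2/t}\tilde\kappa)^m$. Rule I concludes the proof. ■

We now iterate. Let $\varphi(L)=2\lceil(\log L)^2\rceil$. Fix an absolute constant $L_*\ge16$ such that every $L>L_*$ satisfies $\varphi(L)\le\sqrt L$ and $\varphi(\varphi(L))\le\log L$. Starting from $L=T$, and while $L>L_*$, apply Proposition 11 with $2t=\varphi(L)$.

There are at most $2\log^* n$ rounds. Indeed, there are none if $n<4$. Otherwise, two rounds reduce $L$ to at most $\log L$, and $\log^* n$ logarithms reduce $4n$ to at most $2$.

In each round $7t\le L$, so $\kappa$ is multiplied by at most
$$(7tL^2)^{1/t}B\le2^{3/\log L}B.$$
The value of $\log L$ exceeds $4$ at the start of every round and at least halves during it. The exponents $3/\log L$ therefore sum to less than $2$. Together with Proposition 9, this gives
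$$g\succeq R_L(\kappa_1)\qquad\text{for some }L\le L_*,\text{ with }\kappa_1=4B^{2\log^* n}\kappa_0=8c/d.$$

Finally, use Equation 4 with $t=1$ to split the remaining factors completely. This leaves at most $L_*^2$ factors $Q_1(a)$, each with $a\le\beta_1\kappa_1\le2d\kappa_1=16c$. Setting $c=1/(128L_*^2)$ and applying rules I and III yields
$$g\succeq\Pi(1/8).\tag{5}$$
Each round uses $O(T^2)$ rules, so the certificate has polynomial size.

### 3.4 From Power Series to Exact Marginals

Write $\Pi=\Pi(1/8)$, and let $\Psi$ be the part of degree at most $T$ of a certificate for Equation 5. Then $\Psi$ is the truncation of the series $g/\Pi$. Its constant term is $1$, and $\Psi-1$ is easy.

Write $\Pi=\Pi_0-\Pi_1$, where $\Pi_0$ and $\Pi_1$ are the parts of even and odd degree of $\prod_\alpha(1+\lambda_\alpha/8)$. For $b\in\{0,1\}$, let $E_b$ be the part of $\Pi_b\Psi$ of degree greater than $T$. Both $E_b$ are easy. Since $\Pi\Psi\equiv g$ and $\deg g\le n$, we have the exact identity
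$$g=\Pi\Psi+E_1-E_0.\tag{6}$$

We next bound $E_0$. When all indicators equal $\tau$, we have $g=1$. Hence $\Psi(\tau\mathbf 1)$ is a truncation of $(1-\tau/8)^{-2n}$, and $\Psi(4\cdot\mathbf 1)\le4^n$. Every term of $E_0$ has degree greater than $T$, so
$$E_0(2\cdot\mathbf 1)\le2^{-T}\,\Pi_0(4\cdot\mathbf 1)\,\Psi(4\cdot\mathbf 1)\le2^{-4n}(3/2)^{2n}4^n=(3/4)^{2n}=:\delta.$$

On Boolean inputs, $\Gamma\Pi$ equals $\Gamma':=\prod_\alpha(1+\frac34\lambda_\alpha)$. Multiplying Equation 6 by $\Gamma$ therefore gives, on these inputs,
$$\Gamma g=\Gamma'(\Psi-1)+\Gamma E_1+(\Gamma'-\delta\Gamma)+\Gamma\cdot(\delta-E_0).$$
The first two terms are easy. The third is easy by telescoping:
$$\Gamma'-\delta\Gamma=\frac14\sum_\alpha\ \prod_{\alpha'<\alpha}\tfrac34(1+\lambda_{\alpha'})\prod_{\alpha'>\alpha}\big(1+\tfrac34\lambda_{\alpha'}\big).$$
Proposition 6 provides a PC for the fourth. Adding the four circuits completes the proof of Theorem 5.

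## 4. Expressive Efficiency

We now compare these circuits with decomposable ones. Recall that total variation distance satisfies $d_{\mathrm{TV}}(p,q)=1-\sum_{\boldsymbol x}\min\{p(\boldsymbol x),q(\boldsymbol x)\}$.

**Theorem 12** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$, some strictly positive distribution $p_n$ over $n$ binary RVs has the following properties.*

*I) A PC of size $n^{O(1)}$ encodes $p_n$ and computes its marginals.*

*II) Let $q$ be the normalized distribution of a decomposable PC of size $s$, whose input units may be arbitrary non-negative functions of at most $2n/3$ RVs. Then*
$$d_{\mathrm{TV}}(p_n,q)\ge1-s\,2^{-\gamma n/\log^* n}.$$

We choose $p_n$ in Section 4.1, prove part II in Section 4.2, and extend the bound to squared circuits in Section 4.3. Throughout, a set $U$ of vertices or RVs is *balanced* if $n/3\le|U|\le2n/3$.

### 4.1 Graphs with Slow Growth and Large Cuts

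**Proposition 13** *For all sufficiently large $n$, there is an $n$-vertex graph of maximum degree $3$ and growth $2^{1/\log^* n}$ in which every balanced set is joined to its complement by a matching of size $\Omega(n/\log^* n)$.*

**Proof** There is a constant $h>0$ such that, for every large even $m$, some $3$-regular graph on $m$ vertices has at least $h|S|$ edges leaving each set $S$ of at most $m/2$ vertices (Bollobás, 1988). Let $r=\log^* n$ and replace each edge by a path with $r$ internal vertices. Take the largest even $m$ for which the result has at most $n$ vertices, and pad it with fewer than $3r+2$ isolated vertices.

A non-backtracking walk of length $\ell$ has at most three choices for its first step. Afterwards, it has two choices at no more than $1+\ell/r$ positions, and one choice elsewhere. Thus $\beta_t\le1+6t\,2^{t/r}\le7t\,2^{t/r}$.

Suppose $\chi$ edges leave a balanced set $U$. Passing to the complement if needed, assume that the set $S$ of original vertices in $U$ has size at most $m/2$. Then $|S|\le\chi/h$. Every subdivision vertex in $U$ lies on a path that has an endpoint in $S$ or contains a cut edge. Hence
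$$n/3\le|U|\le|S|+r(3|S|+\chi)+3r+2,$$
so $\chi=\Omega(n/r)$. As degrees are at most $3$, the cut edges contain a matching of size at least $\chi/5$. ■

Let $A$ be the adjacency matrix of this graph. Set $\eta=c/36$, $W=\eta A$, and $p_n=p_W$. Here $d=3$ and $B^{2\log^* n}=4$, so Theorem 5 proves part I. Note that $\eta$ does not depend on $n$.

### 4.2 Expressive Efficiency of Decomposable Circuits

Call a distribution a *balanced product* if it makes some balanced set of RVs independent of its complement. Such a distribution is far from $p_n$, because adjacent RVs remain correlated under $p_n$ whatever else is observed.

**Proposition 14** *Every balanced product $q$ satisfies $\sum_{\boldsymbol x}\sqrt{p_n(\boldsymbol x)q(\boldsymbol x)}\le2^{-\Omega(n/\log^* n)}$.*

**Proof** Take an edge $ij$ and a partial state $\boldsymbol e$ with $e_i=e_j=0$. Let $K=W(I+D_{\boldsymbol e}W)^{-1}$. Dividing two instances of Equation 2 gives
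$$p_n(x_i,x_j\mid\boldsymbol e)=\tfrac14\big[(1+x_iK_{ii})(1+x_jK_{jj})-x_ix_jK_{ij}K_{ji}\big].$$
The conditional covariance of $X_i$ and $X_j$ is therefore $-K_{ij}K_{ji}$. Since $\|W\|\le3\eta$, we have $\|K-W\|\le9\eta^2/(1-3\eta)\le\eta/2$. Hence this covariance is at most $-\eta^2/4$.

Now let $ij$ cross the partition of $q$, and suppose $q(\boldsymbol e)>0$. Under $q(\cdot\mid\boldsymbol e)$ the covariance is zero. Two distributions on $\{-1,+1\}^2$ at total variation distance $\epsilon$ have covariances differing by at most $6\epsilon$. The two conditional distributions are thus at distance at least $\eta^2/24$.

The *affinity* $\sum\sqrt{pq}$ of any two distributions is at most $\sqrt{1-d_{\mathrm{TV}}(p,q)^2}$. Consequently,
$$\sum_{x_i,x_j}\sqrt{p_n(x_i,x_j\mid\boldsymbol e)\,q(x_i,x_j\mid\boldsymbol e)}\le e^{-\eta^4/1152}.$$
Reveal the pairs of the matching from Proposition 13 one at a time. The bound holds for every history of positive probability under $q$. Each pair therefore multiplies the affinity of the revealed marginals by at most $e^{-\eta^4/1152}$. By Cauchy–Schwarz, revealing the remaining RVs cannot increase the affinity. ■

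The next decomposition is standard (Valiant, 1980; Martens and Medabalimi, 2014). We include a proof to cover large input scopes.

**Proposition 15** *The distribution $q$ in Theorem 12 is a mixture of $O(ns)$ balanced products.*

**Proof** Smooth the circuit by inserting constant univariate factors, and make all products binary. It now has $O(ns)$ units. One at a time, replace each unit $v$ of balanced scope by the zero function on that scope.

Each replacement lowers the output by the current value of $v$ times a sum over paths from $v$ to the root. A path contributes the product of its weights and of the other inputs of its product units. By decomposability, these inputs involve no RV in the scope of $v$. The decrease is thus a non-negative multiple of a balanced product.

After all replacements, every unit with more than $2n/3$ RVs in its scope computes zero, by induction. Such a unit is not an input. If it is a sum, its inputs have the same scope. If it is a product, one of its inputs has more than $n/3$ RVs. In particular the root computes zero, so the decreases add up to the original function. ■

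Write $q=\sum_lw_lq_l$ accordingly, with $0\le w_l\le1$. Then
$$\sum_{\boldsymbol x}\min\{p_n,q\}\le\sum_l\sum_{\boldsymbol x}\min\{p_n,q_l\}\le\sum_l\sum_{\boldsymbol x}\sqrt{p_nq_l}\le O(ns)\,2^{-\Omega(n/\log^* n)}.\tag{7}$$
For large $n$, the factor $O(n)$ is absorbed by choosing $\gamma$ small enough. This proves Theorem 12.

### 4.3 Expressive Efficiency of Squared Circuits

A circuit is *structured decomposable* if its products split their scopes according to one binary tree over the RVs, called a vtree. Sums of squares of such circuits can be exponentially smaller than decomposable PCs (see Section 6), but not for $p_n$.

**Corollary 16** *Let $q\propto\sum_a|\psi_a|^2$, where each $\psi_a$ is a smooth, structured decomposable circuit over all $n$ RVs, with complex weights and univariate inputs. If their total size is $s$, then $d_{\mathrm{TV}}(p_n,q)\ge1-s^2\,2^{-\Omega(n/\log^* n)}$.*

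**Proof** Choose a node with balanced scope $U$ in the vtree of $\psi_a$. Zeroing the units of scope $U$, as above, shows that the matrix $\psi_a(\boldsymbol x_U,\boldsymbol x_{U^c})$ has rank at most the size of $\psi_a$. Its singular value decomposition $\sum_l\sigma_lu_l\otimes v_l$ gives
$$|\psi_a|^2\le s\sum_l\sigma_l^2\,|u_l|^2\otimes|v_l|^2.$$
The sum on the right has the same total mass as $|\psi_a|^2$. Hence $q\le sq'$ for a mixture $q'$ of at most $s$ balanced products. Now argue as in Equation 7. ■

## 5. The Reach of Circuits That Compute Marginals

We next show that PCs that compute marginals can encode hard computational problems. We then give two conditions under which they offer no more than decomposable PCs.

### 5.1 Recognition and Virtual Evidence

Call a circuit *signed* if its weights may be negative. Its polynomial can be written as $F_+-F_-$ for two PCs of proportional size, by keeping two copies of each unit. Proposition 6 then gives a general simulation, at the price of mixing with the uniform distribution $u$.

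**Proposition 17** *Let $p$ be a distribution, and suppose a signed circuit $F$ of size $s$ satisfies $F(\boldsymbol\lambda(\boldsymbol e))=p(\boldsymbol e)$ for every partial state. For all sufficiently small $\varepsilon>0$, a PC of size $O(s+n^2)$ computes the marginals of $(1-\varepsilon)u+\varepsilon p$.*

**Proof** On Boolean inputs, $1/\Gamma=\prod_\alpha(1-\lambda_\alpha/2)$. Write $4^nF\prod_\alpha(1-\lambda_\alpha/2)=F_+-F_-$. The required marginals are the values of
$$4^{-n}\big[\varepsilon\Gamma F_++\Gamma\cdot(1-\varepsilon-\varepsilon F_-)\big].$$
Proposition 6 applies whenever $\varepsilon\le1/(1+F_-(2\cdot\mathbf 1))$. ■

A *virtual evidence* query asks for $\sum_{\boldsymbol x}p(\boldsymbol x)\prod_iw_i(x_i)$, given non-negative rational weights $w_i$. Smooth and decomposable PCs answer it in one pass.

**Theorem 18** *For PCs over binary RVs with non-negative rational weights:*

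*I) deciding whether a PC computes marginals is coNP-hard;*

*II) there is a polynomial-time constructible family of PCs that compute marginals and for which exact virtual evidence queries are #P-hard.*

Both parts use signed circuits assembled from polynomial-size formulas and branching programs. All numbers in the constructions therefore have polynomially many bits.

For part I, take a CNF over $X_1,\dots,X_{n-1}$ and let
$$F=\lambda_n^+\lambda_n^-\prod_{i<n}(1-\lambda_i^+\lambda_i^-)\prod_{\text{clauses }C}\ \sum_{\alpha\in C}\lambda_\alpha=F_+-F_-.$$
This is non-zero at $\boldsymbol\lambda(\boldsymbol e)$ exactly when $X_n$ is the only unobserved RV and the others satisfy the CNF. With $\delta=1+F_-(2\cdot\mathbf 1)$, Proposition 6 gives a PC for $\Gamma\cdot(\delta+F)$. It is constant on complete states, and its true marginals are the values of $\delta\Gamma$. It thus computes marginals if and only if the CNF is unsatisfiable.

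For part II we use parity constraints, following an idea of Broadrick et al. (2025). Let $p$ make $X_1,\dots,X_m$ independent and uniform, and set $Y_{ij}=X_iX_j$ for $i<j$. A partial state defines a signed graph on $\{0,\dots,m\}$: an observed $Y_{ij}$ labels the edge $ij$, and an observed $X_i$ labels the edge $0i$. The probability of the partial state is zero if some cycle has negative sign. Otherwise it is $2^{b-1-m}$, where $b$ is the number of components.

Both the sign test and the value of $b$ reduce to connectivity in this graph and in its signed double cover. They can therefore be computed in logarithmic space (Reingold, 2008). This gives a polynomial-size branching program that reads the indicators. Label its edges by $\lambda_\alpha$ or $1-\lambda_\alpha$ and its sinks by the answer, and apply Proposition 17.

Given a graph on $\{1,\dots,m\}$, put weight $2^{m+1}$ on $Y_{ij}=-1$ for each of its edges, and weight $1$ everywhere else. Subtracting the known contribution of $u$ from the answer and rescaling gives $\sum_{\boldsymbol x}2^{(m+1)\,\mathrm{cut}(\boldsymbol x)}$. The digits of this number in base $2^{m+1}$ reveal the number of maximum cuts, which is #P-hard to compute (Jerrum and Sinclair, 1993). This proves Theorem 18.

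Hence, unless FP = #P, no polynomial-time procedure converts these PCs exactly into a model that supports virtual evidence, even a decomposable circuit with negative weights. Unlike Theorem 12, this statement concerns exact conversion only, since the distributions used here are exponentially close to uniform.

### 5.2 When Decomposability Can Be Enforced

The next result adapts the conversion of consistent circuits by Peharz et al. (2015).

**Proposition 19** *Let $\mathcal C$ be a PC that computes the marginals of a distribution $p$. Suppose that either*

*I) no two states in the support of $p$ differ in exactly one RV, or*

*II) $\mathcal C$ returns $0$ whenever both indicators of one RV are $0$ and all other indicators are $1$.*

*Then $p$ has a smooth and decomposable PC of size $O(n|\mathcal C|)$.*

**Proof** Call a monomial *proper* if it contains exactly one indicator of every RV, to some positive power. Under either assumption, every improper monomial of $\mathcal C$ contains both indicators of some RV. Otherwise it would omit an RV, which violates II and also produces two adjacent states of the support. Improper monomials therefore vanish on complete states.

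Thus $\sum_{\boldsymbol x}p(\boldsymbol x)$ is the sum of the coefficients of the proper monomials. It also equals $\mathcal C(\mathbf 1)$, the sum of all coefficients. Hence every monomial is proper.

Remove zero weights and units that compute zero, and make products binary. For each unit $v$, some fixed monomial extends every monomial of $v$ to one of $\mathcal C$. Let $S(v)$ be the set of RVs with both indicators below $v$. The fixed monomial cannot mention these RVs. Every monomial of $v$ therefore contains exactly one indicator of each of them.

Let $v'$ be the function of $S(v)$ obtained from $v$ by setting the indicators of all other RVs to $1$.

- At an input, $v'=1$.
- At a product $v=uw$, the unit $u$ mentions no RV of $S(w)$ and vice versa. The set $S(v)$ is the disjoint union of $S(u)$ and $S(w)$, and $v'=u'w'$.
- At a sum, multiply each input $u'$ by the unique indicator that $u$ uses for each RV of $S(v)\setminus S(u)$. The weighted sum of the results is $v'$, and it is smooth.

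Finally, multiply the root by the unique indicators of the remaining RVs. ■

Condition II shows that our separation requires excluding empty events. Condition I shows that Theorem 5 cannot extend to all DPPs. The uniform spanning tree of a complete graph is a DPP that satisfies this condition, and its decomposable PCs have size exponential in the number of vertices (Martens and Medabalimi, 2014).

## 6. Validity and Beyond

We close with pointers to the literature closest to these results.

Poon and Domingos (2011) introduced validity and observed that their structural conditions are not necessary for it. Martens and Medabalimi (2014) give another constant-size example and characterize validity under all choices of input functions. They also prove that testing validity is coNP-hard in a generalized circuit model, whereas Theorem 18 needs only ordinary PCs. Peharz et al. (2015) show that, for smooth circuits, relaxing decomposability to consistency saves at most a polynomial factor. To our knowledge, no superpolynomial gap between valid and decomposable PCs was previously known.

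Exponential gaps are known once cancellation is allowed. They go back to Valiant (1980) and include squared circuits (Loconte et al., 2024, 2025). Gonçalves and Zuidberg Dos Martires (2026) give a gap of $2^{\Omega(n)}$ between such models and decomposable PCs. Zhang et al. (2021) represent all DPPs by signed generating circuits, while Zhang et al. (2020) prove lower bounds for representing DPPs by deterministic PCs. Leland and Choi (2025) study separations between classes of PCs that survive approximation. Broadrick et al. (2025) separate ordinary from virtual evidence for general polynomial-time algorithms, and Theorem 18 realizes this separation inside PCs.

Propositions 6 and 17 follow an idea of Hrubeš (2020), who showed that a small multiple of a signed computation can be absorbed into a fixed positive polynomial. By itself, this idea yields distributions close to uniform. The splitting and merging of walks in Section 3 is what permits correlations of constant strength. Jukna (2016) showed that evaluating a polynomial on Boolean inputs can be exponentially cheaper for monotone circuits than computing it formally. By Proposition 19, no such gain is available for the network polynomial $\sum_{\boldsymbol x}p(\boldsymbol x)\prod_i\lambda_i^{x_i}$ when all Boolean inputs must be handled.

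We leave open whether the factor $\log^* n$ can be removed from Theorem 12.
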